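# How Far Can Transport Move a Classifier? Sharp Length Bounds for Distribution Adaptable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution Adaptable Learning (DAL) carries a linear classifier along a data stream by entropic optimal transport between feature marginals. Its generalization analysis is stated in terms of the length of the classifier trajectory, but that length is never bounded. We determine how much length the transport step can create. Let $d$ be the number of features, and let $\tau$ bound their total squared displacement per batch, divided by the entropic regularizer. The length is bounded independently of the number of batches. As $\tau\to0$, its worst-case value for a unit initial classifier tends to exactly $\sqrt{d(d^2-1)/6}$. For every fixed $\tau\ge26$, the worst case is

$$d^{\,\frac32+\frac{\sqrt2-1}{8}(\tau+2)+o(1)} .$$

For smaller $\tau$ we determine the exponent to within $0.32$. The upper bound rests on a stability inequality for entropic plans that involves neither the diameter nor the dimension of the embedding. The lower bound uses a planar configuration in which vanishingly small displacements transfer almost an entire coefficient between two isolated, motionless features.

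## 1. Introduction

A learner in an open environment receives batches from a drifting distribution, often with few labels, so it must reuse what it has already learned. The DAL framework of Xu, Tang, Liu, Qian and Hou [1] does this at the level of features. It embeds each feature's marginal distribution in a Hilbert space and computes an entropic transport plan between consecutive embeddings. The previous classifier, multiplied by this plan, becomes the prior for the next one.

Theorem 3 of [1] relates the average generalization gap over $K$ batches to the trajectory length divided by $K$. Such a statement is useful only if the length is $o(K)$, and its continuous-time form needs the length to be finite. The DAL regularizer does not evidently give either property. It penalizes the distance from the *transported* model, so motion caused by the transport is free. This raises a question: **when the environment drifts slowly, how far can transport alone move the classifier?**

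The contributions are as follows.

- We find the exact worst-case length in the limit of continuous evolution, for every $d$.
- At positive drift, we show that the worst-case length is a power of $d$ whose exponent grows with the drift at slope $(\sqrt2-1)/8$. The exponent is determined exactly for $\tau\ge26$.
- We show how the entropic term can make a plan far from the identity even when the identity is an optimal assignment and every displacement tends to zero.
- We deduce a bound on the length of the full DAL trajectory, including its learning steps.

Section 2 states the problem. Section 3 gives the theorems and upper bounds, and Section 4 the matching construction. Section 5 reviews related work and Section 6 concludes.

## 2. The Trajectory Length Problem

### 2.1 Notations and Problem Setting

A *configuration* is a tuple $x=(x_1,\dots,x_d)$ in a real Hilbert space, with $d\ge2$. The point $x_i$ encodes the marginal of feature $i$. Both costs in [1], from kernel mean embeddings and from kernel density estimates, are squared distances between such points.

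For a current configuration $x$, a previous configuration $y$ and a regularizer $\varepsilon>0$, the *plan* is

$$P=\arg\min_{P\text{ doubly stochastic}}\ \sum_{i,j}P_{ij}|x_i-y_j|^2+\varepsilon\sum_{i,j}P_{ij}\log P_{ij}. \tag{1}$$

This is the matrix $d\mathbf T$ of [1], with uniform feature weights and the usual convex sign of the entropy term. It is the unique doubly stochastic matrix obtained by scaling the rows and columns of $(e^{-|x_i-y_j|^2/\varepsilon})$ [2, 3].

The *drift* of the step is $\varepsilon^{-1}\sum_i|x_i-y_i|^2$, the trace of the cost matrix divided by $\varepsilon$. When studying one step, we rescale so that $\varepsilon=1$.

A *stream* is a finite sequence of configurations with a regularizer for each step. Its plans $P_t$ act by $w_t=P_tw_{t-1}$. Define

$$\Lambda(d,\tau)=\sup\ \sum_{t=1}^K\|w_t-w_{t-1}\|_2 ,$$

where the supremum is over all $K$, all streams whose steps have drift at most $\tau$, and all $\|w_0\|_2\le1$. Regularizers may vary between steps, and the cumulative drift is unrestricted.

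| Notation | Definition |
|---|---|
| $\ell,\ L$ | $\log d$ and $\sqrt{\ell/2}$ |
| $\kappa$ | $(\sqrt2-1)/8=1/(8+8\sqrt2)$ |
| $G(w)$ | $\sum_{i<j}\lvert w_i-w_j\rvert$ |
| $\mathbf 1_S$ | Indicator vector of $S$ |
| $P(E)$ | Sum of the entries of $P$ indexed by $E$ |
| $H,\ \mathrm{KL}$ | Entropy and relative entropy |

Except in Lemma 2 and Theorem 1, asymptotic notation refers to $d\to\infty$ with $\tau$ fixed. It is uniform over configurations.

### 2.2 Realization by Feature Marginals

Our lower bounds use only planar configurations. The Gaussian kernel mean embedding is affine and injective, so distributions on three fixed real values fill a nondegenerate triangle. After rescaling positions and regularizers, any finite planar stream fits inside that triangle. The lower bounds therefore hold for features taking just three values.

## 3. Theoretical Analysis

We begin with three lemmas. For a doubly stochastic $P$ and a set $S$ of size $1\le m<d$, write

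$$v=P\mathbf 1_S,\qquad \Delta=G(\mathbf 1_S)-G(v),\qquad p=\|v-\mathbf 1_R\|_1,$$

where $R$ indexes $m$ largest coordinates of $v$. Thus $p$ is the mass of $P$ on the *cut* $(R\times S^c)\cup(R^c\times S)$.

**Lemma 1 (Reduction to Indicators).** *Let $X=\#\{i:v_i>U\}-m$, with $U$ uniform on $[0,1]$. Then*

$$\Delta=\sum_{i,j}\big(\min(v_i,v_j)-v_iv_j\big)=\mathbb EX^2\ \ge\ \mathbb E|X|=p. \tag{2}$$

*If $\|v-\mathbf 1_S\|_1\le\Gamma\Delta$ for every $S$ and every plan of drift at most $\tau$, then*

$$\Lambda(d,\tau)\le\Gamma\sqrt{d(d^2-1)/6}.$$

**Proof.** The first equality follows by expanding $G(\mathbf 1_S)=m(d-m)=\sum_{i,j}v_i(1-v_j)$. The resulting sum is the variance of $X$, which is an integer variable of mean zero. Summing the tails of $X$ gives $\mathbb E|X|=p$.

Write $w=c\mathbf 1+\sum_mg_m\mathbf 1_{S_m}$ with nested $S_m$ and $g_m\ge0$. Then $G(w)=\sum g_mG(\mathbf 1_{S_m})$ and $G(Pw)\le\sum g_mG(P\mathbf 1_{S_m})$. Since $Pw-w$ has sum zero,

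$$\sqrt2\,\|Pw-w\|_2\le\|Pw-w\|_1\le\Gamma\big(G(w)-G(Pw)\big).$$

The right side telescopes along a stream. With coordinates in increasing order,

$$G(w)=\sum_i(2i-d-1)w_i\le\sqrt{d(d^2-1)/3}\,\|w\|_2.\qquad\square$$

**Lemma 2 (Concatenation).** *Fix $\tau>0$. Let $\mathcal M$ be the closure of the set of planar plans of drift at most $\tau$.*

*(a) $\mathcal M$ contains every such plan on a subset of the features, extended by the identity. In particular, it contains $I-\theta(e_i-e_j)(e_i-e_j)^\top$ for $0\le\theta\le1/2$.*

*(b) Every finite trajectory driven by matrices from $\mathcal M$ has length at most $\Lambda(d,\tau)\|w_0\|_2$.*

**Proof.** (a) Keep the extra features motionless, and send them far from each other and from the rest. Comparison with $P\oplus I$ in (1) shows that every limit of the resulting plans is block diagonal and has no larger objective. It therefore equals $P\oplus I$. Two motionless features at distance $r$ give $\theta=1/(1+e^{r^2})$.

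(b) By continuity, it suffices to treat actual plans whose configurations have distinct points. Any two such planar configurations are joined by a collision-free polygonal path. Traverse it in $n$ steps with $\varepsilon=C/n^2$, choosing $C$ so that the drift is at most $\tau$.

Comparison with $I$ in (1) gives $\sum P_{ij}|x_i-y_j|^2\le\varepsilon(\tau+d\log d)$. Each connecting plan is thus $I+O(n^{-2})$, and their product tends to $I$. Insert these paths between the prescribed steps and let $n\to\infty$. $\square$

For a step with $\varepsilon=1$, put $z_i=(x_i+y_i)/2$ and $\xi_i=y_i-x_i$. Let $Q$ be the plan from $z$ to itself. Define

$$J_{ij}=(P_{ij}-Q_{ij})\log\frac{P_{ij}}{Q_{ij}},\qquad J=\sum_{i,j}J_{ij},\qquad \omega_{ij}=\langle z_i-z_j,\xi_i+\xi_j\rangle .$$

**Lemma 3 (The Midpoint Plan).** *The matrix $Q$ is symmetric, $0\preceq Q\preceq I$, and $Q_{ij}\le e^{-|z_i-z_j|^2}$. For $c\in\mathbb R^d$, vectors $s,\zeta_1,\dots,\zeta_d$, and any probability vector $\pi$,*

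$$\sum_jc_jQ_{ij}e^{2\langle s,z_j-z_i\rangle}\le e^{|s|^2}\|c\|_2, \tag{3}$$

$$\Big|\sum_j\pi_jz_j-z_i\Big|^2\le\mathrm{KL}(\pi\|Q_{i\cdot})+\tfrac12H(\pi), \tag{4}$$

$$\sum_{i,j}Q_{ij}\langle z_i-z_j,\zeta_i\rangle\langle z_i-z_j,\zeta_j\rangle\le\tfrac12\sum_i|\zeta_i|^2. \tag{5}$$

*If the drift is at most $\tau$, then*

$$J\le\sum_{i,j}(P_{ij}-Q_{ij})\omega_{ij}+\tau. \tag{6}$$

**Proof.** Let $\Phi$ be a feature map of the Gaussian kernel $e^{-|z-z'|^2}$. Uniqueness makes $Q$ symmetric, so

$$Q_{ij}=\gamma_i\gamma_j\langle\Phi(z_i),\Phi(z_j)\rangle,\qquad \gamma_i^2=Q_{ii}\le1.$$

Together with stochasticity, this gives the first assertions.

The left side of (3) equals $\gamma_ie^{|s|^2}\langle\sum_jc_j\gamma_j\Phi(z_j),\Phi(z_i+s)\rangle$, which is at most $e^{|s|^2}\sqrt{c^\top Qc}$. For (4), take $c_j=\sqrt{\pi_j}$ and $s=\sum\pi_jz_j-z_i$ in (3), and apply Jensen's inequality under $\pi$.

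The squared norm of $\sum_i\gamma_i\partial_{\zeta_i}\Phi(z_i)$ is

$$\sum_{i,j}Q_{ij}\big(2\langle\zeta_i,\zeta_j\rangle-4\langle z_i-z_j,\zeta_i\rangle\langle z_i-z_j,\zeta_j\rangle\big).$$

Its nonnegativity and $Q\preceq I$ give (5).

Finally, $\log(P_{ij}/Q_{ij})=\omega_{ij}-\frac14|\xi_i+\xi_j|^2+f_i+g_j$ for some $f,g$. The last two terms vanish when summed against $P-Q$. Since $\frac14\sum Q_{ij}|\xi_i+\xi_j|^2\le\tau$, we obtain (6). $\square$

### 3.1 Length under Continuous Evolution

**Theorem 1.** *For every $d\ge2$,*

$$\lim_{\tau\downarrow0}\Lambda(d,\tau)=\sqrt{d(d^2-1)/6}.$$

The supremum over $K$ is taken before the limit. The environment may therefore travel arbitrarily far, provided it is sampled finely.

**Proof of Theorem 1.**

**Step 1: Positive Semidefinite Plans.** Suppose that $P$ is symmetric positive semidefinite and $R\ne S$. Put $A=\|v-\mathbf 1_S\|_1=2(m-\langle v,\mathbf 1_S\rangle)$. We claim that

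$$1\le A\le\Delta. \tag{7}$$

Let $\pi_0=\Pr(X=0)$. This is the gap between the $m$-th and $(m+1)$-th largest coordinates of $v$. Hence

$$A=p+2\langle v,\mathbf 1_R-\mathbf 1_S\rangle\ge p+2\pi_0.$$

Let $X'$ be an independent copy of $X$. Since $P^2\preceq P$,

$$A\le2\sum_iv_i(1-v_i)=\mathbb E|X-X'|\le2p-2\Pr(X>0)^2-2\Pr(X<0)^2\le2p-(1-\pi_0)^2 .$$

The two displays imply $A\ge p\ge1$. Using $n^2\ge3n-2$ for positive integers $n$, we get

$$\Delta\ge3p-2(1-\pi_0)\ge2p-1+2\pi_0\ge A.$$

**Step 2: Small Drift.** Antisymmetry gives $\sum Q_{ij}\omega_{ij}=0$. Also,

$$\sum P_{ij}|z_i-z_j|^2\le\sum P_{ij}\log(1/Q_{ij})\le J+d\log d.$$

By (6) and Cauchy–Schwarz, $J\le2\sqrt{\tau(J+d\log d)}+\tau$. Therefore $\|P-Q\|_F^2\le J\to0$ uniformly as $\tau\to0$.

Fix $\Gamma>1$, and suppose that the hypothesis of Lemma 1 fails along a sequence with $\tau\to0$. By (2), each failure has $R\ne S$. Pass to a subsequence with fixed $R,S$ and convergent plans. The limit is positive semidefinite and satisfies $A\ge\Gamma\Delta$, contradicting (7). This proves the upper bound.

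**Step 3: Attaining the Bound.** Start from $w_{0,i}=2i-d-1$, and repeatedly average the two adjacent coordinates with the largest gap $g$. This preserves their order, has length $g/\sqrt2$, and decreases $G$ by $g$. Since $g\ge G/d^3$, we have $G\to0$. The total length tends to

$$G(w_0)/\sqrt2=\sqrt{d(d^2-1)/6}\,\|w_0\|_2.$$

Lemma 2 completes the proof. $\square$

### 3.2 Length under Positive Drift

**Theorem 2.** *For every fixed $\tau\ge26$,*

$$\Lambda(d,\tau)=d^{\,3/2+\kappa(\tau+2)+o(1)}.$$

*For every fixed $\tau>0$,*

$$d^{\,3/2+\kappa\tau-o(1)}\le\Lambda(d,\tau)\le d^{\,3/2+\min\{\tau/8,\ \kappa(\tau+6)\}+o(1)}.$$

Although $\tau$ is a budget shared by all $d$ features, it changes the power of $d$. The upper bounds depend on how much of the divergence $J$ can be concentrated on a small set of entries.

**Proposition 1 (Localized Stability).** *At drift at most $\tau$, we have $J=O(\ell)$. Moreover, uniformly over sets $E$ of entries,*

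$$J(E)\le\big(\tfrac{\tau}{4}+o(1)\big)\ell+2L\sqrt\tau\,\big(P(E)+Q(E)\big). \tag{8}$$

**Proof of Proposition 1.** Write $\xi_i=\sigma_iu_i$ with $\sigma_i\ge0$ and $|u_i|=1$. Put $r_{ij}=\langle z_i-z_j,u_i\rangle$, so that $\omega_{ij}=\sigma_ir_{ij}-\sigma_jr_{ji}$.

**Step 1: Separating Two Scales.** The integral of $\theta\sum_{L\sigma_i>\theta}L\sigma_i$ against $d\theta/\theta$ over $(0,\infty)$ is at most $\tau L^2$. We can therefore choose $\theta\in[L^{-2},L^{-1}]$ such that

$$\theta\sum_{L\sigma_i>\theta}L\sigma_i\le\frac{\tau L^2}{\log L}=o(\ell). \tag{9}$$

Call $i$ *fast* if $L\sigma_i>\theta$, and *slow* otherwise. There are at most $\tau L^6$ fast indices. Let $\tau_f$ and $\tau_s$ be the sums of $\sigma_i^2$ over the two classes.

**Step 2: Truncation.** Obtain $\tilde r_{ij}$ by clipping $r_{ij}$ to $[-\sqrt L,\sqrt L]$ if both indices are fast, and to $[-L,L]$ otherwise. Put

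$$\tilde\omega_{ij}=\sigma_i\tilde r_{ij}-\sigma_j\tilde r_{ji},\qquad Y_{ij}=\sqrt L\,(r_{ij}-\tilde r_{ij}).$$

Inequality (3), with $c=\mathbf 1$ and $s=\pm Lu_i$, gives $\sum_jQ_{ij}e^{2L(|r_{ij}|-L)}\le2$. For two fast indices, use $Q_{ij}\le e^{-r_{ij}^2}$ and $2\sqrt L(|r|-\sqrt L)\le r^2-L$. For large $d$, these bounds give

$$\sum_jQ_{ij}e^{2|Y_{ij}|}\le3+\tau L^6e^{-L}\le4. \tag{10}$$

The centered log moment generating function of $Y_{i\cdot}$ under $Q_{i\cdot}$ is thus at most $Ct^2$ for $|t|\le1$, with $C$ absolute. The variational formula for relative entropy yields

$$\frac{\sigma_i}{\sqrt\tau}\sum_j(P_{ij}-Q_{ij})Y_{ij}\le\mathrm{KL}(P_{i\cdot}\|Q_{i\cdot})+\frac{C\sigma_i^2}{\tau}.$$

Sum over rows, and repeat for columns with the opposite sign. Then (6) becomes

$$J\le\sum(P_{ij}-Q_{ij})\tilde\omega_{ij}+\tau+O(L^{-1/2})(J+1). \tag{11}$$

Let $\bar P=(P+Q)/2$. We have $J_{ij}\ge(P_{ij}-Q_{ij})^2/\bar P_{ij}$ and $\sum\bar P_{ij}\tilde\omega_{ij}^2\le4L^2\tau$. The sum in (11) is therefore at most $2L\sqrt{\tau J}$, which proves $J=O(\ell)$.

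**Step 3: The Leading Constant.** Define

$$\psi_{ij}=\big((P_{ij}-Q_{ij})\tilde\omega_{ij}-J_{ij}\big)_+\le\tfrac14\bar P_{ij}\tilde\omega_{ij}^2 .$$

We bound its sum over three types of pairs.

*Both indices fast.* Here $\tilde\omega_{ij}^2\le2L(\sigma_i^2+\sigma_j^2)$, so the contribution is $O(L)$.

*Exactly one index fast.* If that index is $i$, then $\tilde\omega_{ij}^2\le L^2\sigma_i^2+3\theta L\sigma_i$. Summing over its row and column and using (9) gives $\tau_f\ell/4+o(\ell)$.

*Both indices slow.* If $\psi_{ij}>0$, then $|\log(P_{ij}/Q_{ij})|\le|\tilde\omega_{ij}|\le2\theta$. Hence $\psi_{ij}\le e^{2\theta}Q_{ij}\tilde\omega_{ij}^2/4$. By (10),

$$\sum_jQ_{ij}r_{ij}^2\le(L+o(1))^2,\qquad \sum_{i,j}Q_{ij}(\omega_{ij}-\tilde\omega_{ij})^2=o(1).$$

Apply (5) with $\zeta_i=\xi_i$ for slow $i$ and $\zeta_i=0$ otherwise. It bounds the cross term in $\omega_{ij}^2$ and gives

$$\sum_{i,j\text{ slow}}Q_{ij}\omega_{ij}^2\le2\tau_s(L+o(1))^2+\tau.$$

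These pairs therefore contribute at most $\tau_s\ell/4+o(\ell)$.

Altogether, $\sum\psi_{ij}\le\tau\ell/4+o(\ell)$. Subtract $J(E^c)$ from both sides of (11). Bound the terms outside $E$ by $\psi_{ij}$, and use $|\tilde\omega_{ij}|\le2L\sqrt\tau$ on $E$. This proves (8). $\square$

**Proof of the upper bounds in Theorem 2.** Let $k=|R\setminus S|$. By (2), $\|v-\mathbf 1_S\|_1\le\Delta+2k$. By Lemma 1, it suffices to prove, for $k\ge1$, that

$$\Delta\ge k\,d^{-\vartheta-o(1)}, \tag{12}$$

where $3/2+\vartheta$ is the claimed exponent. In each case $\vartheta>\tau/20$.

**Step 1: Large Cuts.** Let $q$ be the mass of $Q$ on the cut. Since $0\preceq Q\preceq I$,

$$q=2m-2\langle\mathbf 1_R,Q\mathbf 1_S\rangle\ge2m-\tfrac12\|\mathbf 1_R+\mathbf 1_S\|_2^2=k.$$

The log-sum inequality gives $J(\text{cut})\ge(q-p)\log(q/p)\ge q\log(q/p)-q$. By (8),

$$\log(q/p)\le\frac{\tau\ell}{4q}+o(\ell).$$

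This proves (12) when $q\ge5$.

Assume now that $q<5$, so $k\le4$, and put $\lambda=\log(1/\Delta)$. We may assume $\lambda\ge\tau\ell/20$, since otherwise (12) holds. In particular, $p\le\Delta=o(1)$.

Choose $a\in R\setminus S$ and $b\in S\setminus R$. Both $(a,a)$ and $(b,b)$ lie in the cut. The scaling form of $P$ gives

$$P_{ab}P_{ba}\le e^\tau P_{aa}P_{bb}\le e^\tau p^2. \tag{13}$$

Complementing $R$ and $S$ preserves $\Delta$ and exchanges $a,b$. We may thus assume $P_{ba}=O(p)$. Write $s=P_{ab}$.

Let $E$ consist of the cut and the rows and columns of $a,b$. Put $\phi(u,u')=u\log(u/u')-u+u'\ge0$, and define

$$I_P=\sum_E\phi(P_{ij},Q_{ij}),\qquad I_Q=\sum_E\phi(Q_{ij},P_{ij}).$$

Since $P(E)+Q(E)=O(1)$, Proposition 1 gives

$$I_P+I_Q=J(E)\le\tau\ell/4+o(\ell). \tag{14}$$

**Step 2: The Cost of Emptying the Cut.** The cut contributes at least $q\lambda-O(1)$ to $I_Q$. If $k\ge2$, then $q\ge2$.

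If $k=1$ and $j\notin\{a,b\}$, exactly one of $(a,j),(j,a)$ is in the cut, and likewise for $b$. Hence $q\ge2-2Q_{ab}$. The entries $(a,b),(b,a)$ lie outside the cut, and by (13) they contribute at least $2Q_{ab}\lambda-O(1)$. In either case,

$$I_Q\ge2\lambda-O(1). \tag{15}$$

With (14), this proves the bound $\vartheta=\tau/8$.

**Step 3: The Cost of Rerouting.** Consider the following disjoint sets of entries. None contains $(a,b)$.

| $i$ | Entries | Mass $\mu_i$ under $P$ |
|---|---|---|
| 1 | Column $a$, rows $R^c\setminus\{b\}$ | $1-O(p)$ |
| 2 | Row $a$, columns $S\setminus\{b\}$ | $1-s-O(p)$, at most $1-s$ |
| 3 | Column $b$, rows $R\setminus\{a\}$ | $1-s-O(p)$, at most $1-s$ |
| 4 | Row $b$, columns $S^c\setminus\{a\}$ | $1-O(p)$ |

Normalize set $i$ to a probability vector $\pi^i$. Let $h_i$ be the distance from $\sum_j\pi^i_jz_j$ to $z_a$ for $i=1,2$, and to $z_b$ for $i=3,4$. Set $h_i=0$ if the set is empty. Put $g=|z_a-z_b|$ and $H_1=H(\pi^1)$.

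By (4), set $i$ contributes at least $\mu_i(h_i^2-H(\pi^i)/2)-2$ to $I_P$. The entry $(a,b)$ contributes at least $sg^2-2$. Since every entropy is at most $\ell$,

$$I_P\ge h_1^2+h_4^2+sg^2+\mu_2h_2^2+\mu_3h_3^2-\frac{H_1}2-\frac\ell2-(1-s)\ell-O(1). \tag{16}$$

Here we replaced $\mu_1,\mu_4$ by $1$, which is valid because (14) implies $\mu_ih_i^2=O(\ell)$. Similarly, $m_i:=sg+\mu_ih_i=O(L)$ for $i=2,3$.

We next show that these distances must be large. The scaling form of $P$ gives the exact identity

$$P_{uj}P_{aa}=P_{ua}P_{aj}\,e^{2\langle x_u-x_a,\;y_j-y_a\rangle}. \tag{17}$$

Let $\rho(u)$ be the rank of $v_u$ within $R^c$, in decreasing order. By (2),

$$\Delta\ge(1-p)\sum_{u\in R^c}\rho(u)v_u.$$

Jensen's inequality and $\sum_{r\le d}1/r\le1+\ell$ give $\mathbb E_{\pi^1}\log\rho\ge H_1-\log(1+\ell)$.

Multiply (17) by $\rho(u)$ and sum over $u\in R^c\setminus\{b\}$ and $j\in S$. The weights $P_{ua}P_{aj}$ form a product measure of mass $1-O(p)$. Replacing $x,y$ by $z$ changes each mean displacement by $O(1)$. Jensen's inequality therefore gives

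$$\Delta^2\ge\Delta P_{aa}\ge\exp\big(H_1-2h_1m_2-O(L)\big).$$

Repeat at $b$, summing over $u\in R$ and $j\in S^c\setminus\{a\}$ without rank weights. Those entries lie in the cut, so $\Delta^2\ge\exp(-2h_4m_3-O(L))$. Thus

$$h_1m_2\ge\lambda+H_1/2-O(L),\qquad h_4m_3\ge\lambda-O(L). \tag{18}$$

**Step 4: Optimization.** For $i=2,3$, Cauchy–Schwarz gives $sg^2/2+\mu_ih_i^2\ge m_i^2/(1+s)$. Combine this with (16), (18) and the arithmetic–geometric mean inequality:

$$I_P\ge\frac{4\lambda+H_1}{\sqrt{1+s}}-\frac{H_1}2-\frac\ell2-(1-s)\ell-O(L).$$

The coefficient of $H_1$ is positive. By convexity, $4/\sqrt{1+s}\ge2\sqrt2+(1-s)/\sqrt2$. Now (14) and (15) yield

$$(2+2\sqrt2)\lambda+(1-s)\Big(\frac\lambda{\sqrt2}-\ell\Big)\le\frac{\tau+2}4\,\ell+o(\ell).$$

The second term is at least $-\ell$, so $\lambda\le\kappa(\tau+6)\ell+o(\ell)$. It is nonnegative when $\lambda\ge\sqrt2\,\ell$, so also

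$$\lambda\le\max\{\sqrt2,\ \kappa(\tau+2)\}\,\ell+o(\ell).$$

Since $28\kappa>\sqrt2$, all the upper bounds follow. $\square$

### 3.3 Discussion

The same constant controls trajectories that include learning. Write a column of the DAL model as $w_t=P_tw_{t-1}+r_t$, where $r_t$ is the correction made by training.

**Proposition 2.** *If every step has drift at most $\tau$, then*

$$\sum_t\|w_t-w_{t-1}\|_2\le\Lambda(d,\tau)\|w_0\|_2+\big(1+\Lambda(d,\tau)\big)\sum_t\|r_t\|_2.$$

**Proof of Proposition 2.** Expand $w_t=P_t\cdots P_1w_0+\sum_{j\le t}P_t\cdots P_{j+1}r_j$. Each $r_j$ contributes its norm when introduced, and at most $\Lambda(d,\tau)\|r_j\|_2$ afterwards. $\square$

The corrections $r_t$ are exactly what the DAL reuse regularizer penalizes. For fixed $d$ and $\tau$, the constant is finite, by Theorem 2 and padding with distant features. Hence, if the average correction tends to zero, so does the length divided by $K$. This statement is deterministic and does not rely on the generalization theorem of [1].

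## 4. Matching Constructions

Fix $\tau>0$ and $\nu\in\{0,1\}$, allowing $\nu=1$ only when $\tau\ge26$. We first build one plan that moves a coefficient with very little loss. We then reuse the lost mass at many scales.

### 4.1 A Nearly Lossless Transfer

**Proposition 3.** *There is a planar plan $P$ on $o(d)$ features, of drift at most $\tau$, with two features $a,b$ and a set $B\ni a,b$ of size $d^{o(1)}$, such that*

$$p:=1-P_{ab}=d^{-\kappa(\tau+2\nu)+o(1)},\qquad \sum_{i\notin B}P_{ib}\le p/d.$$

In the construction, $a$ and $b$ are motionless and lie at distance $\Omega(\sqrt\ell)$ from every other feature. No feature moves more than $O(\ell^{-3/2})$. Unregularized transport would leave both coefficients in place.

**Proof of Proposition 3.**

**Step 1: A Ring of Sites.** A *site* is a group of coincident features. Set

$$M=\lceil\ell\rceil,\qquad N=\lfloor\tau L^2M/4\rfloor,\qquad\eta=1/(LM).$$

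A *large cluster* has $\lfloor d/\ell^3\rfloor$ features, a *small cluster* has $\lceil e^{2\sqrt\ell}\rceil$, and a *connector* has $M$.

List $M$ small clusters followed by $N+1$ large clusters. If $\nu=0$, append $M$ more small clusters. Insert a connector between consecutive clusters, and call the first and last clusters $U$ and $V$. Close the chain through two single features:

$$V\to b\to a\to U\to\cdots\to V.$$

The first three links are *special*, and the others are *regular*. There are $O(\ell^2)$ sites and $o(d)$ features. Let $B$ contain all features outside the large clusters.

The sites will lie on a circle. Only the $N$ connectors between large clusters move. Each has old position $z+\eta t$ and new position $z-\eta t$, where $t$ is the forward unit tangent at $z$. The drift is $4NM\eta^2\le\tau$.

We work with total masses between sites, with columns as origins and rows as destinations. Define a target matrix $T$ as follows:

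- Each regular link carries $(M+1)/2$ forward and $(M-1)/2$ backward.
- Each special link carries $1$ forward.
- A cluster $s$ of size $n$ has diagonal entry $D_s=n-M$, except that $D_s=n-(M+1)/2$ for $s=U,V$.

All other entries are zero. The row and column sums of $T$ equal the site sizes.

**Step 2: Fitting the Geometry.** For a parameter $\lambda\asymp\ell$, put $h^2=\lambda/\sqrt2$ and $D_a=D_b=e^{-\lambda}$. For every connector put $D_s=e^{-\ell^{1/4}}$.

Give the special links lengths $h,\sqrt2h,h$, in that order. Give a regular link $s\to s'$ the length $g$ defined by

$$g^2=\eta_*^2+\tfrac12\log\frac{4D_sD_{s'}}{M^2-1},$$

where $\eta_*=\eta$ if its connector moves, and $\eta_*=0$ otherwise. Inscribe a convex polygon with these side lengths in a circle. Its radius is of order $\ell^{5/2}$ and depends continuously on $\lambda$.

Define potential increments along the links by

$$\varphi_{s'}-\varphi_s=\begin{cases}\frac12\log\frac{M+1}{M-1}-2g\eta_*\cos\alpha&\text{on regular links},\\[2pt] g^2-\frac12\log(D_sD_{s'})&\text{on special links},\end{cases}$$

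where $g$ is the link length and $\alpha=o(1)$ is the angle between the link and the tangent.

Each of the $2N$ moving links contributes $-(1+o(1))/M$. The other regular links contribute $O(1)$ in total. The sum around the ring is therefore

$$(2+2\sqrt2)\lambda-\frac{\nu\ell}2-\frac{\tau\ell}4+o(\ell).$$

By the intermediate value theorem, it vanishes for some

$$\lambda=\big(\kappa(\tau+2\nu)+o(1)\big)\ell.$$

Fix this value. Then $\varphi$ is well defined and has oscillation $O(\ell)$. When $\nu=1$, we have $2h^2\ge2.01\ell$ for large $d$. In both cases $D_U,D_V\le e^{2h^2}$.

Define

$$\widetilde P(s,t)=\sqrt{D_sD_t}\,\exp\!\Big(\varphi_s-\varphi_t-|x_s-y_t|^2+\tfrac12|x_s-y_s|^2+\tfrac12|x_t-y_t|^2\Big).$$

This is a row and column scaling of the Gaussian kernel, with diagonal $D_s$. On a regular link, the three distance terms sum to $-g^2+\eta_*^2\pm2g\eta_*\cos\alpha$, with the plus sign in the forward direction. Substitution shows that $\widetilde P=T$ exactly on the support of $T$.

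**Step 3: Bounding the Other Entries.** Sites more than $\ell^{3/4}$ apart along the ring have entries at most $e^{-c\ell^{3/2}}$, for some $c>0$.

For closer sites, $|x_s-y_t|^2$ equals the squared sum of the intervening link lengths, up to $o(1)$. Every link has length at least $(1-o(1))\ell^{1/4}$. There are thus $O(\sqrt\ell)$ intervening links, and their regular potential increments sum to $o(1)$. Also, for either link at a site $s$,

$$\tfrac12\log D_s\le g^2+O(\ell^{1/4}). \tag{19}$$

Suppose first that the sites are nonadjacent and all intervening links are regular. If the end links have lengths $g,g'$, then (19) gives

$$\log\widetilde P(s,t)\le-2gg'+O(\ell^{1/4})\le-\sqrt\ell.$$

Suppose next that the path contains a special link, and that one endpoint lies a distance $g$ beyond $U$ or $V$. Replace that endpoint by $U$ or $V$, respectively. By (19), the log entry increases by at least $2gh-O(\ell^{1/4})\ge\sqrt\ell$.

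It remains to inspect the four central sites. Up to $o(1)$, their log entries are:

| | Column $V$ | Column $b$ | Column $a$ | Column $U$ |
|---|---|---|---|---|
| Row $V$ | $\log D_V$ | $\log D_V-\lambda-2h^2$ | $\log D_V-4\lambda-6h^2$ | $\log(D_UD_V)-6\lambda-10h^2$ |
| Row $b$ | $0$ | $-\lambda$ | $-2\lambda-4h^2$ | $\log D_U-4\lambda-6h^2$ |
| Row $a$ | $-\lambda$ | $0$ | $-\lambda$ | $\log D_U-\lambda-2h^2$ |
| Row $U$ | $-2\lambda-2h^2$ | $-\lambda$ | $0$ | $\log D_U$ |

We draw three conclusions.

1. The nonnegative matrix $\widetilde P-T$ has total mass $\zeta=O(\ell^4e^{-\ell^{1/4}})$.
2. After deleting entry $(a,b)$, row $a$ and column $b$ each have mass $\Theta(e^{-\lambda})$.
3. Column $b$ has mass $o(e^{-\lambda}/d)$ on the large clusters. For $\nu=0$, they are all distant from $b$. For $\nu=1$, this follows from $D_Ve^{-2h^2}\le d^{-1.01}$.

**Step 4: Passing to the Exact Plan.** By uniqueness, the exact plan is constant on each block. Its block masses have the form $\widetilde P(s,t)e^{f_s-g_t}$. Let $Z$ be this matrix minus $\widetilde P$.

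Sort all the numbers $f_s,g_t$. Consider a gap of width $\gamma$ that separates the row and column of a nonzero entry of $T$. Let $I$ and $I'$ be the rows and columns above the gap. Then $Z\ge0$ on $I\times I'^c$, and $Z\le0$ on $I^c\times I'$. Nonzero entries of $T$ are at least $1$, so

$$1-e^{-\gamma}\le Z(I\times I'^c)-Z(I^c\times I')\le2\zeta.$$

The last inequality holds because the middle expression is a sum of row errors minus a sum of column errors.

There are $O(\ell^2)$ gaps. Hence $f,g$ are constant up to $o(1)$ on each component of the bipartite support graph of $T$. That graph has two components: the single edge $(a,b)$, and everything else.

Consequently, for some $\sigma$, the other entries of column $b$ are multiplied by $e^{\sigma+o(1)}$, and the other entries of row $a$ by $e^{-\sigma+o(1)}$. Both resulting sums equal $1-P_{ab}$. Conclusion 2 forces $\sigma=O(1)$ and $p=\Theta(e^{-\lambda})$. Conclusion 3 gives the remaining assertion. $\square$

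### 4.2 Reusing the Lost Mass

**Proof of the lower bounds in Theorem 2.** By Lemma 2, we may apply the plan of Proposition 3 to any chosen features, and interleave it with pairwise averaging.

Put $k=\lfloor d/(4|B|)\rfloor=d^{1-o(1)}$. Allocate the following disjoint sets of features:

- a set $F$ to play the large clusters;
- buffers $B_1,\dots,B_k$, each of size $|B|-1$;
- $\lfloor d/8\rfloor$ *sources*, with initial coefficient $1$;
- equally many *sinks*, with initial coefficient $-2$.

All other coefficients start at zero, so $\|w_0\|_2\le\sqrt d$.

Nonsink coefficients will stay in $[0,1]$. By conservation of the coordinate sum, some sink then always has value at most $-1$. Partial averaging with that sink can reset any nonsink coefficient exactly to zero. Call this operation *clearing*.

Suppose that $F,B_1,\dots,B_r$ are zero, and that a nonsink feature $i$ outside them has value $g$. We define a procedure $\mathrm{Drain}_r(i)$ whose net effect is to transfer this value to the sinks. For $r=0$, clear $i$. For $r\ge1$, choose $i'\in B_r$, and call $i$ the *holder* and $i'$ the *receiver*. Repeat the following round until the holder has value at most $g/d$:

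1. Apply $P$ with the holder as $b$, the receiver as $a$, the rest of $B_r\cup\{i\}$ as the rest of $B$, and $F$ as the large clusters.
2. Clear $F$.
3. Run $\mathrm{Drain}_{r-1}$ on each feature of $B_r\cup\{i\}$ except the receiver.
4. Exchange the roles of holder and receiver.

Finally, clear the holder. The procedure is finite and restores all its buffers to zero.

In round $t=0,1,\dots$, the holder has value $g_t=(1-p)^tg$. The stopping rule gives $\sum_tg_t\ge(1-1/d)g/p$. Step 1 has length at least $g_t/2$. By Proposition 3, Step 3 receives mass at least $(1-1/d)pg_t$. The length $c_r$ produced per unit of drained mass therefore satisfies

$$c_r\ge\frac{1-1/d}{2p}+(1-1/d)^2c_{r-1}.$$

Since $k\le d/4$, we get $c_k\ge k/(4p)$. Run $\mathrm{Drain}_k$ on every source. Lemma 2 yields

$$\Lambda(d,\tau)\ge\frac{\lfloor d/8\rfloor\,k}{4p\sqrt d}=d^{\,3/2+\kappa(\tau+2\nu)-o(1)}.$$

Taking $\nu=0$, or $\nu=1$ when $\tau\ge26$, completes the proof. $\square$

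This argument varies the regularizer through Lemma 2. The slope $\kappa$ does not depend on that freedom.

**Proposition 4.** *For every $\tau>0$, a stream of drift at most $\tau$ that alternates between two configurations, with one fixed regularizer, can move a unit classifier a total distance $d^{\kappa\tau-o(1)}$.*

**Proof of Proposition 4.** Pad the configurations of Proposition 3, for $\nu=0$, with distant features so that $P_{ab}\ge1-2p$. Alternating between them gives the plans $P,P^\top,P,\dots$. Start from $e_b$. For $\lfloor1/(8p)\rfloor$ steps, the probability vector $w_t$ has mass at least $3/4$ alternately at $a$ and $b$. Each of these steps has length at least $1/2$. $\square$

## 5. Related Works

The first related subject is time-varying averaging. Touri and Nedić [4] proved that products of doubly stochastic matrices converge up to a sequence of permutations. Bolouki and Malhamé [5] studied balanced asymmetric chains through cuts between sets of equal size, a viewpoint we also use. Convergence up to permutations does not bound length in the original coordinates, as a repeated swap shows.

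The closest quantitative results are the $s$-energy bounds of Chazelle [6] and of Chazelle and Karntikoon [7]. They assume that nonzero weights are at least some $\rho>0$, and their bounds diverge as $\rho\to0$. Bounded drift supplies no such threshold for the plans considered here. Their lower bounds also use recursion over scales, as Section 4.2 does. The potential $G$ is Gini's sum of absolute differences, which has been used for pairwise gossip [8]. The new ingredients here are the sharp inequality for positive semidefinite plans and the exact effect of drift on the exponent.

The second subject is stability of entropic transport. Eckstein and Nutz [9], Divol, Niles-Weed and Pooladian [10], and Chiarini, Conforti, Greco and Tamanini [11] bound changes in plans or maps by changes in their marginals. They treat general marginals, with constants depending on support size, tails or regularity of potentials. Proposition 1 concerns plans near self-transport and needs none of these quantities. Its leading constant is what allows the exponents to match.

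Positivity of the Gaussian self-transport kernel is central in Feydy et al. [12] and Lavenant et al. [13], and Lemma 3 builds on that idea. Our truncation step is a form of the weighted entropy argument of Bolley and Villani [14]. The link between generalization and Fisher–Rao trajectory length appears in Gao and Chaudhari [15].

## 6. Conclusion

Under bounded drift per batch, feature transport moves a classifier a bounded total distance, however long the stream. We determined this distance exactly in the continuous limit, and found its exact exponent in $d$ for $\tau\ge26$. For $0<\tau<26$, our upper and lower exponents differ by at most $6\kappa<0.32$, and the exact value remains open. With a fixed regularizer, we determined the slope of the exponent but not its additive constant. The construction of Section 4 is asymptotic and needs very large $d$, so it describes the worst case and makes no claim about typical data streams.
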